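# Exact replica symmetric solution for the information conveyed in finite time by diluted recurrent networks with discrete signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a randomly wired network in which each cell has a bounded number of connections, and cells exchange signals from a finite alphabet for a fixed number of steps. The cells are otherwise arbitrary: the network may be deep or recurrent, its synapses may learn by any local rule, and noise may be absent. We prove that the information per cell that any local recording conveys about any finite-valued local variable converges as the network grows. The limit is given by the replica symmetric (cavity) formula, with each term evaluated at its best fixed point. No convexity or uniqueness is assumed. When the best fixed point is unique, it is stable under small admixtures of any other solution or message law. A limit also exists for analogue signals recorded at finite resolution, and for arbitrarily long runs of finite-state networks that forget their initial state uniformly.

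## I. Introduction

Statistical mechanics gives a way to calculate how much information a neural circuit transmits, but the calculation rests on replica symmetry. Schultz and Treves [1] tested this assumption for one diluted layer of threshold-linear units. They reported an instability at low noise, excluded the noiseless case, and expected their conclusions to extend to the Hebbian model of the Schaffer collaterals [2,3]. The underlying question is whether the calculation can be trusted for circuits such as the hippocampus, which have several stages, recurrent connections, plastic synapses, and far fewer synapses per cell than cells.

For dense connectivity the formula has since been proved for one layer [4] and for stacks of independent layers [5,6]. For bounded connectivity, the closest rigorous results concern a single stage of observations of independent variables. Existence of the limit [7] and the formula [8,9] were proved there under convexity hypotheses. Without convexity, Ref. [10] shows for the two-community block model that the limit, if it exists, is the value at some fixed point. For dynamics on sparse graphs the local law of the activity is well understood [11,12], and there are cavity predictions for the inference of hidden trajectories [13]. The local law does not directly give the information, which depends on correlations over the whole network. We know of no earlier proof of the formula for general dynamics of this kind.

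We give one here, for bounded connectivity, discrete signals and a fixed number of steps. The proof compares the network with one wired along a ring, a strategy due to Giurgiu, Macris and Urbanke [14]. It uses the potential argument for threshold saturation [15] and an area argument [16]. The main difficulty lies in the comparison. No convexity is available, and moving a synapse changes the law of the activity as well as what is observed. This is dealt with in the Appendix.

The model has $N$ cells, each of a type $c$ from a finite set, with proportions tending to $p_c>0$. A cell of type $c$ has $d(c)$ *ports*, of kinds $k_1,\dots,k_{d(c)}$. The kinds form a finite set with an involution $k\mapsto\bar k$. Thus $k$ and $\bar k$ may be the axonal and dendritic ends of a pathway, while $k=\bar k$ describes an undirected link. Let $d_k$ be the limiting number of ports of kind $k$ per cell, and assume $d_k=d_{\bar k}>0$.

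Ports of kind $k$ are joined to ports of kind $\bar k$ by a uniformly random maximal matching, independently for each pair $\{k,\bar k\}$. The $o(N)$ ports left free receive a blank symbol. We write $G$ for the wiring together with the types.

Cell $i$ has an independent *seed* $\theta_i$ in a standard Borel space, with a law depending on its type. The seed contains its external inputs, initial synaptic weights and noise. At each of $T$ steps the cell sends a symbol from a finite alphabet through each port. This symbol is any measurable function of its type, its seed and the symbols it received at earlier steps. Neither $T$ nor these rules depend on $N$.

An example is the plastic threshold-linear network

$$
\xi_j^{t+1}=\Big[\xi_0+\eta_j^t+\sum_{i\to j}J_{ij}^t\,\hat\xi_i^t+\epsilon_j^t\Big]^+,\qquad
J_{ij}^{t+1}=\lambda J_{ij}^t+\gamma\,(\xi_j^{t+1}-\bar\xi)(\hat\xi_i^t-\bar\xi),
$$

where $\hat\xi$ is the rate rounded to finitely many levels. Since $T$ is arbitrary, the number of stored patterns may be comparable to the number of synapses per cell. The noise $\epsilon$ may vanish.

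A *recording* is a family $y=(y_i)$, where $y_i$ is a fixed measurable function of the type, seed and received symbols of cell $i$, with values in a standard Borel space. It is *finite* if it takes finitely many values. Inputs, weights and rates at selected times are all recordings. We calculate the equivocation $H(A\mid y,G)$ of a finite recording $A$ given an arbitrary recording $y$. Mutual informations are differences of such terms.

## II. Calculation of mutual information on the tree

The *transcript* of a port is $a=(u,v)$, the sequences sent and received through it. The partner port has transcript $\bar a=(v,u)$. Let $K_c(dy,a_1,\dots,a_d)$ be the probability that a cell of type $c$, fed with $v_1,\dots,v_d$, sends $u_1,\dots,u_d$ and records $y$.

By induction on the steps, a consistent assignment of transcripts occurs exactly when every cell responds as assigned. Hence

$$
P(\text{transcripts},dy\mid G)=\prod_i K_{c_i}(dy_i,a_{\partial i}), \tag{1}
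$$

where $a_{\partial i}$ lists the transcripts at cell $i$.

A *tree of kind $k$* is built as follows. Choose a type $c$ and one of its ports $j$ of kind $k$, each such pair having probability $p_c/d_k$. This port is the root. To every other port $l$ attach an independent tree of kind $\bar k_l$.

Let $\kappa_k(a)$ be the probability that such a tree sends $u$ through its root when fed $v$. This is the dynamic cavity response [12], and it depends on only $T$ generations. The wiring is locally tree-like, so the limiting laws of a transcript and of a cell are

$$
\rho_k(a)=\kappa_k(a)\kappa_{\bar k}(\bar a),\qquad
\nu(c,dy,a_1,\dots,a_d)=p_cK_c(dy,a_1,\dots,a_d)\prod_l\kappa_{\bar k_l}(\bar a_l). \tag{2}
$$

The order parameter is $\pi=(\pi_k)$, where $\pi_k$ is the law of a random probability vector $\mu$ with mean $\rho_k$. These form a convex set $\Pi$, compact in the weak topology. We regard $\pi_k$ as a channel which, on input $a$, outputs $\mu$ with law $\mu(a)\pi_k(d\mu)/\rho_k(a)$. Under the prior $\rho_k$, the posterior of $a$ is then $\mu$.

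Write $\pi'\preceq\pi$ if each $\pi'_k$ can be obtained from $\pi_k$ by further random processing. By Blackwell's theorem [17], this holds exactly when $\int f\,d\pi'_k\le\int f\,d\pi_k$ for every $k$ and every continuous convex $f$. The order is therefore closed, antisymmetric and preserved by mixtures, and monotone sequences converge. Its least element $\bot$ reveals nothing and its greatest element $\top$ reveals the transcript.

Draw a cell from $\nu$, and pass each $\bar a_l$ independently through $\pi_{\bar k_l}$ to get an observation $O_l$. The *cavity map* $\Gamma$ is defined by choosing $(c,j)$ as for the root of a tree of kind $k$, and letting $(\Gamma\pi)_k$ be the law of the posterior of $a_j$ given $c,j,y$ and $(O_l)_{l\ne j}$. Define also

$$
\varphi(\pi)=\mathbb E_{c,y}\int Z\ln Z\,\prod_l\pi_{\bar k_l}(d\mu_l),\qquad
Z=\sum_{a_1,\dots,a_d}\nu(a_1,\dots,a_d\mid c,y)\prod_l\frac{\mu_l(\bar a_l)}{\rho_{k_l}(a_l)}, \tag{3}
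$$

$$
\langle\pi,\sigma\rangle=\sum_kd_k\iint W\ln W\,\pi_k(d\mu)\,\sigma_{\bar k}(d\mu'),\qquad
W(\mu,\mu')=\sum_a\frac{\mu(a)\mu'(\bar a)}{\rho_k(a)}. \tag{4}
$$

Sums run over the supports of the $\rho_k$.

The quantity $\varphi$ is the relative entropy of $(c,y,O_1,\dots,O_d)$ with respect to the law in which, given $(c,y)$, the $O_l$ are independent with laws $\pi_{\bar k_l}$. Each integral in (4) is the mutual information between two conditionally independent observations of one transcript. The form (4) is symmetric, and we extend it bilinearly. By data processing, both $\varphi$ and $\langle\pi,\sigma\rangle$ lie between $0$ and

$$b=\sum_kd_kH(\rho_k).$$

The replica symmetric functional and its best value are

$$
\mathcal B(\pi)=\varphi(\pi)-\tfrac12\langle\pi,\pi\rangle,\qquad
\Phi(y)=\max\{\mathcal B(\pi):\Gamma\pi=\pi\}. \tag{5}
$$

**Lemma 1.** *The maps $\varphi$, $\Gamma$ and $\langle\cdot,\cdot\rangle$ are continuous, and $\Gamma$ preserves order. If $\pi'\preceq\pi$ and $\sigma'\preceq\sigma$, then*

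$$0\le\langle\pi-\pi',\sigma-\sigma'\rangle\le b. \tag{6}$$

*If $\pi$ and $\pi'$ are comparable, then*

$$\langle\Gamma\pi,\pi'-\pi\rangle\le\varphi(\pi')-\varphi(\pi)\le\langle\Gamma\pi',\pi'-\pi\rangle. \tag{7}$$

*Proof.* Let $Z_j$ be $Z$ with the factor $l=j$ omitted, and let $\mu^{\rm out}$ be the posterior that defines $\Gamma$. Integrating a continuous $f$ against $\Gamma\pi$ amounts to integrating $Z_jf(\mu^{\rm out})$ against a product of the $\pi_k$. This integrand, set to zero where $Z_j=0$, is bounded and continuous, as are those in (3) and (4). This gives continuity. Degrading the $O_l$ degrades the resulting observation of $a_j$, so $\Gamma$ preserves order.

Let $O,\tilde O$ be observations of one transcript through $\pi,\sigma$, and let $O',\tilde O'$ be their degraded versions. The chain rule gives

$$I(O;\tilde O)-I(O';\tilde O)-I(O;\tilde O')+I(O';\tilde O')=I(O;\tilde O\mid O',\tilde O').$$

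The right side lies in $[0,H(\rho_k)]$, which proves (6).

Finally, $Z=Z_jW(\mu^{\rm out},\mu_j)$, and $W$ has mean one over $\mu_j$. The law at port $j$ therefore enters $\varphi$ only through the term $Z_jW\ln W$. Summing over ports, with $\pi_s=\pi+s(\pi'-\pi)$, we get

$$\frac{d}{ds}\varphi(\pi_s)=\langle\Gamma\pi_s,\pi'-\pi\rangle .$$

By (6) this derivative is nondecreasing in $s$ when $\pi,\pi'$ are comparable, and (7) follows. ∎

**Lemma 2.** *If $\pi$ is comparable with $\Gamma\pi$, the iterates $\Gamma^R\pi$ converge to a fixed point at which $\mathcal B$ is at least $\mathcal B(\pi)$.*

*Proof.* The iterates are monotone, so they converge, and the limit is fixed by continuity. For $\pi'=\Gamma\pi$, (6) and (7) give

$$\mathcal B(\pi')-\mathcal B(\pi)\ge\tfrac12\langle\pi'-\pi,\pi'-\pi\rangle\ge0.$$

The same holds at each later step. ∎

Starting from $\bot$ shows that fixed points exist, and the maximum in (5) is attained by compactness.

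Suppose that $y^0$ is a function of $y^1$, cell by cell. Let $y^\varepsilon$ report $y^1_i$ with probability $\varepsilon$ and $y_i^0$ otherwise, independently at each cell, together with a flag saying which. Then $\varphi_\varepsilon$ and $\Gamma_\varepsilon$ are affine in $\varepsilon$, and $\Gamma_\varepsilon$ increases with $\varepsilon$. The slope

$$g(\pi)=\varphi_1(\pi)-\varphi_0(\pi)=I(y^1;O_1,\dots,O_d\mid c,y^0)$$

lies in $[0,b]$, and is continuous and increasing in $\pi$. A fixed point $\sigma$ of $\Gamma_\varepsilon$ is comparable with $\Gamma_{\varepsilon'}\sigma$ for every $\varepsilon'$. Writing $\Phi_\varepsilon=\Phi(y^\varepsilon)$, Lemma 2 gives

$$\Phi_{\varepsilon'}\ge\mathcal B_\varepsilon(\sigma)+(\varepsilon'-\varepsilon)\,g(\sigma). \tag{8}$$

In particular $\Phi_\varepsilon$ is nondecreasing and Lipschitz.

We shall use the following meaning of the iterates. Join a tree of kind $k$ to an unobserved tree of kind $\bar k$. Observe the types and recordings in the first $R$ generations of the first tree, and observe through $\pi$ the transcripts leading to the next generation. The posterior of the root transcript then has law $(\Gamma^R\pi)_k$. This follows by induction from (1): given the transcript on an edge, the two sides are independent, and the conditional law of each does not depend on what is attached to it.

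**Lemma 3.** *(a) If $y_i$ depends only on the type and seed, then $\Phi(y)=0$.*

*(b) If $y$ is finite and $y_i$ includes all transcripts at cell $i$, then $H(y\mid G)/N\to H_\nu(y\mid c)-\Phi(y)$.*

*Proof.* (a) Given the types and recordings, the seeds remain independent. For $R>2T+2$, the root transcript and the transcripts at depth $R$ depend on disjoint sets of seeds. Hence every fixed point equals $\Gamma^R\bot$. Its observations are functions of the types and seeds in disjoint subtrees. These are independent of each other and of the central $(c,y)$, so both terms of $\mathcal B$ vanish.

(b) Here $\Gamma\pi=\top$ for all $\pi$, and $\varphi(\top)=\langle\top,\top\rangle=b$. So $\Phi(y)=b/2$. By (1),

$$H(y\mid G)=-\sum_i\mathbb E\ln K_{c_i}(y_i,a_{\partial i}).$$

The logarithm is bounded on the support of $K_c$, so local convergence gives $H(y\mid G)/N\to-\mathbb E_\nu\ln K_c$. By (2), pairing the terms for $k$ and $\bar k$, this equals $H_\nu(y\mid c)-b/2$. ∎

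## III. Replica symmetric solution

**Theorem 1.** *Consider a network as in Sec. I, with finitely many types, a finite signal alphabet and fixed $T$. For every finite recording $A$ and every recording $y$,*

$$
\lim_{N\to\infty}\frac1N H(A\mid y,G)=H_\nu(A\mid y,c)+\Phi(y)-\Phi(A,y). \tag{9}
$$

*In particular, for finite $y$,*

$$
\lim_{N\to\infty}\frac1NH(y\mid G)=\mathcal S(y):=H_\nu(y\mid c)-\Phi(y). \tag{10}
$$

For example, let $\eta$ be a finite-valued input and $J$ the initial weights, both contained in the seeds, and let $\xi$ be any recording. Theorem 1 and Lemma 3(a) give

$$
\lim_{N\to\infty}\frac1NI(\eta;\xi\mid J,G)=I_\nu(\eta;\xi\mid J,c)+\Phi(\eta,\xi,J)-\Phi(\xi,J). \tag{11}
$$

The two terms $\Phi$ play the roles of the two saddle-point terms in Refs. [1,3].

To prove the theorem we introduce a second wiring. Fix $w\ge3$ and $L=w^2$. Discard $o(N)$ cells, so that the rest form blocks $x\in\mathbb Z/L\mathbb Z$, each containing $\lfloor np_c\rfloor$ cells of type $c$, where $Ln=N-o(N)$. The *class* $(x,k)$ consists of the ports of kind $k$ in block $x$. Given numbers $e$ of connections between pairs of classes, let $G(e)$ be a uniformly random wiring with those numbers.

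Fix a representative $k$ of each pair $\{k,\bar k\}$. A *packet* for this pair is a collection of $q=L^2(2w+1)$ connections, of one of two forms:

- A *global* packet has $2w+1$ connections from $(x,k)$ to $(x',\bar k)$ for every ordered pair $(x,x')$.
- A *local* packet has $L$ such connections for every ordered pair at cyclic distance at most $w$.

The two forms use the same number of ports in each class. Let $G^{\rm ring}$ consist of as many local packets as fit. It has $O(1)$ free ports.

**Proposition 1.** *For fixed $w$ and finite $y$, $H(y\mid G^{\rm ring})=H(y\mid G)+o(N)$.*

The proof is in the Appendix. The ring is useful because revealing a small part of it lets local decoding reach a nearly optimal fixed point, as the next lemma will imply. For a sequence $(\sigma_x)$, write $\bar\sigma_x$ for the average of $\sigma_{x-w},\dots,\sigma_{x+w}$.

**Lemma 4.** *Let $\pi^*$ be a fixed point. For $x\le0$ set $\sigma_x^R=\pi^*$. For $x\ge1$ set $\sigma^0_x=\bot$ and $\sigma_x^{R+1}=\Gamma\bar\sigma^R_x$. Then $\sigma_x^R$ increases with $R$ to a limit $\sigma_x$, and $\sigma_x$ decreases with $x$ to a fixed point $\sigma_\infty$ satisfying*

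$$\mathcal B(\sigma_\infty)\ge\mathcal B(\pi^*)-b/w .$$

*Proof.* By induction, the iterates lie below $\pi^*$, increase with $R$ and decrease with $x$. Thus the limits exist, $\sigma_\infty$ is fixed, and $\Gamma\bar\sigma_x\preceq\sigma_x$ for all $x\in\mathbb Z$. By (6) and (7),

$$\varphi(\bar\sigma_x)-\varphi(\bar\sigma_{x+1})\le\langle\sigma_x,\bar\sigma_x-\bar\sigma_{x+1}\rangle .$$

Put $\Delta_i=\sigma_i-\sigma_{i+1}$ and $\Delta=\pi^*-\sigma_\infty=\sum_i\Delta_i$, and let $U$ be uniform on $\{-w,\dots,w\}$. Substituting $\sigma_x=\sigma_\infty+\sum_{i\ge x}\Delta_i$ and summing over $x$ gives

$$\varphi(\pi^*)-\varphi(\sigma_\infty)\le\langle\sigma_\infty,\Delta\rangle+\sum_{i,j}\langle\Delta_i,\Delta_j\rangle\,P(U\ge j-i).$$

The brackets in the double sum are nonnegative and symmetric, and

$$P(U\ge j-i)+P(U\ge i-j)\le1+\frac1{2w+1}.$$

So the double sum is at most $\frac12\langle\Delta,\Delta\rangle+b/w$. The claim follows because

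$$\langle\sigma_\infty,\Delta\rangle+\tfrac12\langle\Delta,\Delta\rangle=\tfrac12\langle\pi^*,\pi^*\rangle-\tfrac12\langle\sigma_\infty,\sigma_\infty\rangle.\qquad∎$$

*Proof of Theorem 1.* We first show that, for finite recordings with $y^0$ a function of $y^1$,

$$
\limsup_{N\to\infty}\frac{H(y^1\mid G)-H(y^0\mid G)}N\le\mathcal S(y^1)-\mathcal S(y^0). \tag{12}
$$

On the ring, call the blocks $-w<x\le0$ *anchors*. Observe $y^1$ and all transcripts at cells in the anchors, and observe $y^\varepsilon$ elsewhere. Let $f_N(\varepsilon)$ be the entropy of these observations given the wiring and flags. By Proposition 1,

$$f_N(1)-f_N(0)=H(y^1\mid G)-H(y^0\mid G)+O(N/w)+o(N).$$

The derivative $f_N'(\varepsilon)$ is the sum, over cells $i$ outside the anchors, of the entropy of $y_i^1$ given $y_i^0$, the wiring, and the observations at all other cells.

Each term can only increase if we retain just the wiring and observations within distance $R$ of $i$. As $N\to\infty$, this neighbourhood converges to the tree of Sec. II, with independent uniform block displacements along its edges. For a cell in block $x$, the resulting bound tends to

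$$H_\nu(y^1\mid y^0,c)-g(\bar\pi_x^R).$$

Here $\pi^0_x=\bot$, and $\pi_x^{R+1}$ equals $\top$ at anchors and $\Gamma_\varepsilon\bar\pi^R_x$ elsewhere.

Apply Lemma 4 to a fixed point attaining $\Phi_\varepsilon$. Extend $\pi^R_x$ periodically to $\mathbb Z$. By induction, $\pi^{R+1}_x\succeq\sigma^R_x$ for all $x>-w$. Letting $R\to\infty$ and using $\bar\sigma_x\succeq\sigma_\infty$, we obtain

$$\limsup_{N\to\infty} f_N'(\varepsilon)/N\le H_\nu(y^1\mid y^0,c)-g(\sigma_\infty).$$

For $\varepsilon\ge h>0$, (8) and Lemma 4 give

$$g(\sigma_\infty)\ge\frac{\Phi_\varepsilon-\Phi_{\varepsilon-h}-b/w}{h}.$$

For $\varepsilon<h$ we use $g\ge0$. Since $f_N'/N$ is bounded, we may integrate these bounds over $\varepsilon$. Letting $w\to\infty$ and then $h\to0$, the integral of the lower bound for $g$ tends to $\Phi_1-\Phi_0$. This proves (12).

Now let $y$ be finite. Taking $y^0$ constant and $y^1=y$ in (12), Lemma 3(a) gives

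$$\limsup H(y\mid G)/N\le\mathcal S(y).$$

Taking $y^0=y$ and $y^1_i=(y_i,a_{\partial i})$, Lemma 3(b) gives

$$\liminf H(y\mid G)/N\ge\mathcal S(y).$$

This proves (10), and hence (9) for finite $y$.

For general $y$, choose successively finer finite quantisations $y^{(m)}$ that together generate $y$. Put $X_i=(A_i,a_{\partial i})$. By (1), given $G$ the $y_i$ are obtained from the $X_i$ through independent channels, taken from a finite list and having finite input alphabets. Therefore

$$
0\le H(A\mid y^{(m)},G)-H(A\mid y,G)\le\sum_iI(X_i;y_i\mid y_i^{(m)},G).
$$

For each channel, $I(X;y\mid y^{(m)})$ is continuous in the input law and decreases to zero with $m$. By Dini's theorem it does so uniformly. The right side divided by $N$ thus tends to zero uniformly in $N$.

If $\pi^*$ attains $\Phi(y)$, then (8) gives

$$\mathcal B_{y^{(m)}}(\pi^*)\le\Phi(y^{(m)})\le\Phi(y).$$

The left side tends to $\Phi(y)$ by martingale convergence in (3). The same argument applies to $(A,y^{(m)})$, and $H_\nu(A\mid y^{(m)},c)\to H_\nu(A\mid y,c)$. This proves (9). ∎

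Two limiting cases extend the range of the result. The first removes the rounding of rates and allows, for instance, Poisson numbers of connections.

**Corollary 1.** *Keep $T$ fixed and the set of kinds finite, but let signals take values in any standard Borel space. Let the types be drawn independently from a countable set, with $0<d_k=d_{\bar k}<\infty$. If $A$ is a finite recording and $J_i$ is a function of the type and seed, then $H(A\mid J,G)/N$ converges. Its limit is the limit of (9) along a sequence of networks covered by Theorem 1.*

*Proof.* Suppose first that there are finitely many types. For all but $o(N)$ cells, $A_i$ is a measurable function of a tree-shaped ball of radius $T$ and the seeds in it. There are finitely many shapes. By martingale convergence, outside probability $\delta$ this function agrees with a function $A_i'$ of the shape and of finitely quantised seeds. A network that relays types, port numbers and quantised seeds for $T$ steps computes $A'$.

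By Fano's inequality, the limiting discrepancy between $H(A\mid J,G)/N$ and $H(A'\mid J,G)/N$ vanishes with $\delta$. Theorem 1 applies to $A'$, so the limit exists.

For countably many types, replace each cell whose type lies outside a large finite set by silent cells with one port each. The result is a wiring with finitely many types. Since the mean number of ports is finite, the limiting tree is locally finite, and the fraction of cells within distance $T$ of a replaced cell can be made arbitrarily small. Fano's inequality applies again. ∎

In the language of ergodic theory, it follows that every finite-valued block factor of independent variables has a limiting entropy per vertex on random regular graphs.

The second case concerns long runs. Let each cell have a state in a finite set $\Omega$, initially independent with a law depending on its type. At each step all cells update independently, by a fixed random rule depending on the type, the cell's state and its neighbours' states. Let $y_i^t$ be a function of the state at time $t$.

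Say that the network *forgets uniformly* if there are numbers $r_t\to0$ with the following property. On every wiring, runs from any two initial states can be coupled so that the expected fraction of cells differing at time $t$ is at most $r_t$. This is a condition on the dynamics, and places no restriction on the number of fixed points of $\Gamma$.

**Corollary 2.** *For a finite-state network that forgets uniformly, the limit $s=\lim_{T\to\infty}\mathcal S(y^1,\dots,y^T)/T$ exists, and*

$$\frac{H(y^1,\dots,y^t\mid G)}{Nt}\to s$$

*as $N,t\to\infty$ at any relative speed.*

*Proof.* Write $H_t$ for the numerator, and cut time into intervals of length $T$. By the Markov property, conditioning one interval on all earlier recordings lowers its entropy by at most $N\ln|\Omega|$. By the coupling and Fano's inequality, the entropy of any interval differs from that of the first by at most $N\,o(T)$. Hence, uniformly in $N$,

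$$\left|\frac{H_t}{Nt}-\frac{H_T}{NT}\right|\le\delta_T+O(T/t),\qquad\delta_T\to0 .$$

Both assertions follow from this bound and (10). ∎

## IV. Stability of the replica symmetric solution

In a dense network, stability is tested by the Hessian of de Almeida and Thouless [18]. On a tree, a natural counterpart asks whether a small amount of additional information about a distant boundary is amplified on its way to the root [19]. We show that it is not when the best fixed point is unique. This fixed point then also gives the equivocation of single cells in the actual network.

**Theorem 2.** *In the setting of Theorem 1, suppose that exactly one fixed point $\pi^*$ attains $\Phi(y)$.*

*(a) For every neighbourhood $\mathcal U$ of $\pi^*$ and all sufficiently small $\varepsilon>0$,*

$$\Gamma^R\big((1-\varepsilon)\pi^*+\varepsilon\pi\big)\in\mathcal U\quad\text{for all }\pi\in\Pi,\ R\ge0 .$$

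*(b) Let $A$ be a finite recording, and let $E$ contain each cell independently with probability $\varepsilon$. Put*

$$h_N(\varepsilon)=\frac1N\sum_iH\big(A_i\mid y,G,E,(A_j)_{j\in E\setminus\{i\}}\big).$$

*Then, with the $O_l$ generated through $\pi^*$,*

$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\big|h_N(\varepsilon)-H(A\mid c,y,O_1,\dots,O_d)\big|=0 .$$

*Proof.* (a) Let $\tau^+=\top$ and $\tau^-=\bot$, and define

$$\Gamma^\pm=(1-\varepsilon)\Gamma+\varepsilon\tau^\pm,\qquad\varphi^\pm=(1-\varepsilon)\varphi+\varepsilon\langle\tau^\pm,\cdot\rangle .$$

These pairs satisfy Lemma 1, and hence Lemma 2. From $\pi^*$, the iterates of $\Gamma^+$ increase to a fixed point $\pi^+$, and those of $\Gamma^-$ decrease to a fixed point $\pi^-$.

Since $|\varphi^\pm-\varphi|\le b\varepsilon$, we have $\mathcal B(\pi^\pm)\ge\Phi(y)-2b\varepsilon$. Every limit point of $\pi^\pm$ as $\varepsilon\to0$ is therefore a best fixed point of $\Gamma$. So $\pi^\pm\to\pi^*$.

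The order interval $[\pi^-,\pi^+]$ contains every $(1-\varepsilon)\pi^*+\varepsilon\pi$. It is invariant under $\Gamma$, because $\Gamma^-\preceq\Gamma\preceq\Gamma^+$. As $\Pi$ is compact and the order is closed and antisymmetric, these intervals shrink to $\pi^*$.

(b) Use the family $y^\varepsilon$ with $y^0=y$ and $y^1=(A,y)$. The function $h_N$ is nonincreasing, and equals minus the derivative of $H(A\mid y^\varepsilon,G)/N$. By Theorem 1, its average over $[\varepsilon_1,\varepsilon_2]$ tends to

$$H_\nu(A\mid y,c)-\frac{\Phi_{\varepsilon_2}-\Phi_{\varepsilon_1}}{\varepsilon_2-\varepsilon_1}.$$

By (8), the quotient lies between $g(\pi^{\varepsilon_1})$ and $g(\pi^{\varepsilon_2})$, where $\pi^\varepsilon$ attains $\Phi_\varepsilon$. By compactness and uniqueness, $\pi^\varepsilon\to\pi^*$ as $\varepsilon\to0$.

Finally, $h_N(\varepsilon)$ lies between the averages over $[0,\varepsilon]$ and $[\varepsilon,2\varepsilon]$, and

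$$H_\nu(A\mid y,c)-g(\pi^*)=H(A\mid c,y,O_1,\dots,O_d).\qquad∎$$

## V. Conclusions

For randomly wired networks with bounded connectivity, discrete signals and a fixed running time, the information per cell needs no correction for broken replica symmetry. This holds at every threshold, sparseness and noise level, including zero noise, and with feedback and local synaptic learning. It therefore covers the Schaffer collateral model with bounded connectivity and quantised presynaptic rates, also when that model is driven by a recurrent CA3 network. The same theorem applies to Boolean networks, kinetic Ising models and discrete-time epidemics on these graphs.

Care is needed in choosing among solutions of the cavity equation. Each term $\Phi$ must be evaluated at its best fixed point. A choice that makes the information exceed the entropy of the input cannot be the one selected by (5).

We have not proved a rate of convergence or an efficient way to find the best fixed point. Connectivity growing with $N$ is also outside the theorem, so the Gaussian equations of Ref. [1] are not derived here. Corollary 2 does not cover attractor networks that retain their initial state for times growing with $N$.

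## Appendix

We prove Proposition 1 by replacing global packets with local ones, one at a time. Interpolation by adding edges between free ports is used in Refs. [9,20]. Revealing a few variables to remove correlations is due to Montanari [21], and Lemma 5 combines this with the blowing-up method [22].

### 1. Reductions

Adding or deleting a connection or a cell affects a bounded number of recordings, at places determined by the wiring. It therefore changes the entropy by $O(1)$. Moreover, $G(e)$ and $G(e')$ can be coupled to differ in $O(|e-e'|)$ connections.

Restrict $G$ to the blocks. Given its numbers $e$, it has the law of $G(e)$. With high probability these numbers are within $o(N)$ of those obtained by using as many global packets as fit. It suffices to compare that wiring with $G^{\rm ring}$.

We make three modifications to both wirings.

1. Each transmitted symbol and each recording is independently replaced by a uniform one with probability $\delta$. On any wiring this changes a given recording with probability $O(\delta)$. By Fano's inequality, the entropy per cell changes by an amount that vanishes with $\delta$. From now on, $\kappa$ and $\rho$ refer to this noisy network, so they are strictly positive.

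2. We remove $O(\delta N)$ connections, in whole packets, leaving at least $\delta n$ free ports in each class. Each free port of kind $k$ is attached to a *surrogate*, an independent and entirely unobserved tree of kind $\bar k$. The entropy changes by $O(\delta N)$.

3. The transcripts of $m$ uniformly chosen free ports in each class are revealed, with $0\le m<M=\lceil N^{0.8}\rceil$. The entropy changes by $O(M)$. The other free ports are called *open*.

Let $\mathcal H_m(e)$ be the entropy of the recordings and revealed transcripts, given the wiring and the set of revealed ports. Let $\mathcal H(e)$ be its average over $m$. Let $f$ and $f'$ be a global and a local packet for the same pair of kinds. We shall show that

$$\mathcal H(e+f)-\mathcal H(e+f')=o(1), \tag{A1}$$

uniformly over unions $e$ of packets that leave at least $\delta n$ free ports in each class. There are $O(N)$ packets to replace, so letting $N\to\infty$ and then $\delta\to0$ will prove the proposition. Constants below may depend on $w$ and $\delta$.

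### 2. Posteriors of open ports

Fix $e$ and $m$. Let $X$ be the list giving the recording of each cell and, for each port, its transcript and its partner or its status as revealed or open. Let $D_m$ be the observed part of $X$, which omits the unrevealed transcripts.

The list $X$ is generated by independent seeds, independent surrogates, and an independent uniform ordering of the ports in each class. Changing one seed or surrogate, or transposing two ports in an ordering, changes $O(1)$ entries. The bounded differences inequality for independent variables and random permutations [23] gives

$$P\big(|F(X)-\mathbb EF(X)|>t\big)\le2e^{-c_0t^2/N} \tag{A2}$$

for every $F$ that is 1-Lipschitz in Hamming distance, with a constant $c_0>0$.

Order the open ports of each class afresh at random. Let $P_j$ consist of the $j$th port of every class, with transcripts $a(P_j)$, and put

$$h_m=H\big(a(P_1)\mid D_m,P_1\big).$$

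By exchangeability, $h_m$ is bounded and nonincreasing. Let $S$ be any randomised function of $X$, and let $l=\lceil N^{0.7}\rceil$. Subadditivity, exchangeability and the chain rule give

$$
\begin{aligned}
l\,H\big(a(P_1)\mid D_m,P_1,S\big)
&\ge H\big(a(P_1),\dots,a(P_l)\mid D_m,P_1,\dots,P_l,S\big)\\
&\ge\sum_{j=0}^{l-1}h_{m+j}-H(S).
\end{aligned}
$$

Consequently,

$$I\big(a(P_1);S\mid D_m,P_1\big)\le h_m-h_{m+l}+H(S)/l. \tag{A3}$$

The average of $h_m-h_{m+l}$ over $m<M$ is $O(N^{-0.1})$. Call $m$ *good* if this difference is at most $N^{-0.05}$. All but a fraction $o(1)$ of the values of $m$ are good.

Let $\mu_p$ be the posterior of the transcript $a_p$ given $D_m$. For good $m$, (A3) and Pinsker's inequality show that a variable $S$ of entropy $o(l)$ changes $\mu_p$ by $o(1)$ in expected total variation, on average over the open ports of any class.

**Lemma 5.** *Uniformly over $e$ and good $m$, the following hold.*

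*(a) The joint posterior of a bounded number of random open ports, from prescribed classes, is within $o(1)$ of the product of their posteriors in expected total variation.*

*(b) The empirical law of $\mu_p$ over the open ports of a class is within $o(1)$ of its mean, weakly and in probability.*

*Proof.* For (a), reveal the chosen ports in turn. At each stage take $S$ to be the identities and transcripts of the preceding ones, so that $H(S)=O(\ln N)$. Coincidences between chosen ports have probability $O(1/N)$.

For (b), it suffices to use test functions

$$\psi(\mu)=\max_{z\in\mathcal Z}\sum_a\mu(a)\,s_z(a)$$

with $\mathcal Z$ finite, since differences of these are dense in the continuous functions. Let $z_p(D_m)$ be a maximiser for $\mu_p$. Let $V(X)$ be the average of the scores $s_{z_p}(a_p)$ over the open ports of the class. The empirical average of $\psi(\mu_p)$ is $\mathbb E[V\mid D_m]$, so it is enough to prove $\mathbb E|V-\mathbb EV|\to0$.

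If this fails, there is $\beta>0$ such that the set $\mathcal A=\{X:V(X)\ge\mathbb EV+\beta\}$ has probability at least $\beta$ along a subsequence. Apply (A2) to the distance from $\mathcal A$. With probability $1-o(1)$, there is an $X'\in\mathcal A$ differing from $X$ in at most $N^{0.6}$ entries.

Choose such an $X'$ by a fixed rule. Let $S$ describe the differences between its observed part $D_m'$ and $D_m$, and let $S$ be empty if there is no such $X'$. Then $H(S)=O(N^{0.6}\ln N)=o(l)$.

An observer who knows $D_m$ and $S$ can reconstruct $D_m'$ and use the decisions $z_p(D_m')$ at ports open in both lists. The lists agree at all but $o(N)$ ports, so this observer's expected score is at least $\mathbb EV+\beta-o(1)$. But $S$ changes the posteriors by only $o(1)$, so no rule based on $(D_m,S)$ scores more than $\mathbb EV+o(1)$. This is a contradiction.

The argument applies to any sequence of choices of $e$ and good $m$, which gives uniformity. ∎

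### 3. Adding a packet

The wiring $G(e+f)$ is obtained by choosing distinct uniform open ports $p_j,p_j'$, for $j=1,\dots,q$, in the classes prescribed by $f$. We remove their surrogates and join them. Put

$$\chi=\prod_{j=1}^q\frac{\mathbf 1\{a_{p'_j}=\bar a_{p_j}\}}{\rho_k(a_{p_j})}.$$

The two surrogates at a pair contribute $\kappa_{\bar k}(\bar a_{p_j})\kappa_k(\bar a_{p_j'})$ to (1). When the transcripts match, this equals $\rho_k(a_{p_j})$. Hence the ratio of the new to the old probability of the observations is

$$Y=\mathbb E[\chi\mid D_m,\text{chosen ports}].$$

Here and below, expectations are under the old law. Since the new law is normalised, $\chi$ has mean exactly one given the wiring and all the choices of ports.

Let $\ell_m$ be the old log-probability of the recordings and revealed transcripts, given the wiring and revealed ports. Then

$$\mathcal H_m(e+f)-\mathcal H_m(e)=-\mathbb E[Y\ln Y]-\mathbb E[(\chi-1)\ell_m]. \tag{A4}$$

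The last term accounts for the change in the law of the activity. Although $\ell_m$ can be of order $N$, we show that this term vanishes.

Let $\hat\rho_\alpha$ be the empirical law of the transcripts at the open ports of a class $\alpha=(x,k)$. Explore $T$ generations from a random such port. Up to an error $O(1/N)$ in probability, each further port leads either to an independent new cell, with the law used in Sec. II, or to a surrogate. Both continue a tree of the correct kind. Thus $\mathbb E\hat\rho_\alpha=\rho_k+O(1/N)$, and (A2) gives

$$\|\hat\rho_\alpha-\rho_k\|_{L^4}=O(N^{-1/2}).$$

Let $\bar\chi$ be the average of $\chi$ over the chosen ports, whose classes are $\alpha_j,\alpha'_j$. Then

$$
\bar\chi=\prod_{j=1}^q\left[1+\sum_a\frac{(\hat\rho_{\alpha_j}-\rho_k)(a)\,(\hat\rho_{\alpha'_j}-\rho_{\bar k})(\bar a)}{\rho_k(a)}\right]+O(1/N).
$$

The linear terms have cancelled because the empirical laws are normalised. It follows that $\|\bar\chi-1\|_{L^2}=O(1/N)$.

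Because the recordings are noisy, changing one of them changes $\ell_0$ by $O(1)$. Each seed or surrogate affects boundedly many recordings. By bounded differences, $\ell_0-\mathbb E[\ell_0\mid G(e)]$ is $O(\sqrt N)$ in $L^2$.

Also, $\ell_m-\ell_0$ is the conditional log-probability of a variable with $e^{O(M)}$ values, so it is $O(M)$ in $L^2$. Since $\mathbb E[\bar\chi\mid G(e)]=1$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[(\chi-1)\ell_m]=\mathbb E\Big[(\bar\chi-1)\big(\ell_m-\mathbb E[\ell_0\mid G(e)]\big)\Big]=O(M/N)=o(1).
$$

It remains to treat the first term of (A4). The variable $Y$ is bounded, so values of $m$ that are not good contribute $o(1)$ to the average. For good $m$, Lemma 5(a) gives

$$Y=\prod_{j=1}^qW(\mu_{p_j},\mu_{p_j'})+o(1)\quad\text{in }L^1 .$$

By Lemma 5(b), these $2q$ posteriors are asymptotically independent, each having the mean empirical law of its class.

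The numbers $e$ are invariant under rotation of the ring, and the blocks are identical. The mean empirical law of the class $(x,k)$ therefore does not depend on $x$. Up to $o(1)$, $\mathbb E[Y\ln Y]$ depends only on the number and kinds of the added connections, and these are the same for $f$ and $f'$. This proves (A1) and Proposition 1. ∎
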